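\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\gain}{\mathcal{A}}
\newcommand{\tube}{\mathcal{T}}

\begin{document}

\title{Neural Fields with Propagation Delays:\\ Linear Gain, Decay Rate, Univalent Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the amplification of signals by a linear, translation-invariant, one-population neural field whose delays equal the distances travelled. Assume that the connectivity kernel and all modes decay at exponential rate $\gamma>0$. If the cells have a relaxation time $\tau>0$, the gain is at most $1/(\tau\gamma)$, in every dimension and whatever the sign, strength or anisotropy of the kernel. The constant is optimal. For $\tau=0$ and isotropic kernels in three dimensions, the setting of Gosselin and Lotz, the decay of the modes is equivalent to the univalence of an explicit function. The gain is then at most $69\max(2,1/(\gamma\ell))$, where $\ell$ is any length below which connections are weak. This is optimal up to the constant, and we find the exact optimum for kernels carried by equally spaced spheres.
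\end{abstract}

\section{Introduction}

In (\cite{GL2}), Gosselin and Lotz describe how external signals bind cells into groups. Their mechanism has two steps. First, oscillating signals travel along the connections at a finite speed and interfere. Second, the connectivities change at the points where the resulting activity is large. The first step is governed by the resolvent of a retarded connectivity operator, which they estimate for an exponential kernel and then for a general radial one. The groups so formed are the basic objects of their later work (\cite{GL5}).

This mechanism makes two demands on the resolvent. The response must be large at the interference maxima, so that these points bind. It must also die out quickly once the source is removed, so that activations separated in time leave independent structures. The estimates of (\cite{GL2}) do not say whether a better kernel could improve both properties at once.

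One might expect that it could. In a symmetric network without delays, made of cells with relaxation time $\tau$, a decay rate $\gamma$ limits the gain to $1/(\tau\gamma)$. But networks with a hidden feedforward structure escape this limit and amplify without any slow mode (\cite{MM}, \cite{Go}). Delayed connections of both signs offer a natural way to build such a structure.

The literature on delayed neural fields does not settle the question. For general kernels, it gives sufficient conditions for stability, typically that the total absolute weight $\Vert K\Vert_1$ be less than $1$ (\cite{AH}, \cite{SYAJ}). The corresponding gain bound is $(1-\Vert K\Vert_1)^{-1}$, which says nothing when strong excitation is balanced by strong inhibition. Exact spectra and bifurcation curves are known for particular kernels (\cite{GJKV}, \cite{VF}, \cite{SPDG}). We know of no earlier bound on the gain, in terms of the decay rate, for signed kernels of arbitrary strength.

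The aim of this work is to prove such bounds and to show that they are sharp. We consider one population, a linear translation-invariant equation, and delays equal to distances, the speed being set to $1$. Assume that the kernel and all modes decay at rate $\gamma>0$, in the sense of Section 2. We prove three bounds on the gain $\gain$.
\begin{itemize}
\item If $\tau>0$, then $\gain\le1/(\tau\gamma)$ for every kernel in every dimension, and the constant is optimal (Theorem \ref{main}). No such field does better than a symmetric network without delays.
\item If $\tau=0$ and the kernel is isotropic in $\mathbb{R}^3$, as in (\cite{GL2}), then $\gain\le69\max(2,1/(\gamma\ell))$ (Theorem \ref{iso}). Connections shorter than $\ell$ must be weak, and the longer ones may have any strength. The bound is optimal up to the constant.
\item If, moreover, all connection lengths are multiples of $a$, the largest possible gain is exactly $\coth(\gamma a/2)$ (Theorem \ref{shell}).
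\end{itemize}
Each is a lower bound on the relaxation time $1/\gamma$ of a field with a given gain.

The proofs start from the observation that the characteristic function of the field solves the wave equation in the frequency variables. Stability makes it zero-free on a tube over the light cone. This step adapts the causality argument used for relativistic response functions (\cite{HSSW}, \cite{CLSZ}). The new ingredient is a minimum principle for zero-free solutions, proved by examining an interior extremum, as in Ahlfors' proof of the Schwarz lemma (\cite{Ah}). In three dimensions we also use a divided-difference formula that appears in (\cite{GL2}, Appendix 1.2.2), and we show that it makes stability equivalent to univalence (Theorem \ref{univ}). Univalent functions have previously been used, for different functions, to bound transport coefficients and scattering amplitudes (\cite{Gr}, \cite{HSZ}).

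The text has three parts. In Part I, Section 2 defines the model and Section 3 proves the minimum principle. In Part II, Section 4 treats $\tau>0$ and Section 5 treats isotropic fields in three dimensions. In Part III, Section 6 applies the bounds to interferences and bound states, and Section 7 shows by examples that the hypotheses are needed. Section 8 concludes. The longer proofs are in the appendices.

\part*{I. Model and minimum principle}

We state the propagation equation, define its decay rate and its gain, and establish the two properties of its characteristic function that are used afterwards.

\section{Propagation of signals}

\subsection{The equation}

Let $K$ be a real signed measure on $\mathbb{R}^d$ with $K(\{0\})=0$, and let $\tau\ge0$. The perturbation $u$ of the activity, at time $\theta$ and point $Z$, responds to a source $f$ according to:
\begin{equation}
\tau\,\partial_\theta u(\theta,Z)+u(\theta,Z)=f(\theta,Z)+\int u\left(\theta-|Y|,Z-Y\right)K(dY) \label{field}
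\end{equation}
For a propagation speed $c\ne1$, every length in our bounds should be divided by $c$.

For $\tau>0$, this is the usual first-order neural field with propagation delays, linearized at a homogeneous state. For $\tau=0$, it is the lowest-order propagation equation of (\cite{GL2}, Section 6.7), with $K$ the kernel of the operator written there as $(1+\Lambda^{-1})\check T$. Their correction to the activities is a constant multiple of $u-f$. In the static approximation of (\cite{GL2}, Appendix 1), $d=3$ and $K$ is isotropic. We take (\ref{field}) as our starting point and do not use its field-theoretic derivation.

\subsection{Decay rate and gain}

The characteristic function of (\ref{field}) is:
\begin{equation*}
D(s,k)=\tau s+1-\int e^{-s|Y|-ik\cdot Y}K(dY)
\end{equation*}
Its zeros with $k\in\mathbb{R}^d$ give the modes $e^{s\theta+ik\cdot Z}$ of the unforced equation.

For real $\gamma$, we say that $K$ \emph{has decay rate $\gamma$} if:
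\begin{align}
&\int e^{\beta|Y|}\,|K|(dY)<\infty&&\text{for all }\beta<\gamma \label{mom}\\
&D(s,k)\ne0&&\text{for all }\re s>-\gamma,\ k\in\mathbb{R}^d \label{nomode}
\end{align}
We do not require $\gamma$ to be the largest such number. Condition (\ref{mom}) says that the integral defining $D$ converges absolutely where it is used. It is automatic for a finite measure of bounded range.

For $\gamma>0$, the \emph{gain} is:
\begin{equation*}
\gain=\sup\left\{|D(s,k)|^{-1}:\re s\ge0,\ k\in\mathbb{R}^d\right\}
\end{equation*}
By Plancherel's theorem, it is the norm of the causal map $f\mapsto u$ on $L^2(\mathbb{R}\times\mathbb{R}^d)$.

\section{The characteristic function on the light cone}

\subsection{Wave equation and absence of zeros}

Write points of $\mathbb{C}\times\mathbb{C}^d$ as $\zeta=(\zeta_0,\zeta')=y+i\eta$, with $y$ and $\eta$ real, and define:
\begin{equation*}
\tube=\{\zeta:y_0>|y'|\},\qquad N(\zeta)=\sqrt{y_0^2-|y'|^2},\qquad \Box=\partial_{\zeta_0}^2-\sum_{j=1}^d\partial_{\zeta_j}^2
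\end{equation*}
Under (\ref{mom}), for $\beta<\gamma$, set:
\begin{equation}
D_\beta(\zeta)=\tau(\zeta_0-\beta)+1-\int e^{-\zeta_0|Y|-\zeta'\cdot Y}\,e^{\beta|Y|}K(dY) \label{Db}
\end{equation}
Thus $D(s,k)=D_\beta(s+\beta,ik)$. The integral in (\ref{Db}) is holomorphic on $\tube$, and it is bounded there together with its first derivatives. Applying $\Box$ multiplies the integrand by $|Y|^2-\sum_jY_j^2=0$. Hence:
\begin{equation}
\Box D_\beta=0 \label{wave}
\end{equation}
This is where we use that delays are equal to distances, and not merely at least as large.

\begin{lemma}\label{zerofree}
If $K$ has decay rate $\gamma$ and $\beta<\gamma$, then $\inf_{\tube}|D_\beta|>0$.
\end{lemma}

The proof is given in Appendix 1.

\subsection{Minimum principle}

\begin{lemma}\label{minp}
Let $F$ be holomorphic on $\tube$, with $\Box F=0$ and $\inf_{\tube}|F|>0$. Then, for every $R>0$:
\begin{equation*}
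\sup_{\zeta\in\tube,\ y_0\le R}\frac{N}{|F|}=\sup_{\zeta\in\tube,\ y_0=R}\frac{N}{|F|}
\end{equation*}
\end{lemma}

\begin{proof}
Fix $p>1$ and let $S$ be the supremum of $N^p/|F|$ over $y_0\le R$. It is finite and positive. Take a maximizing sequence $y^n+i\eta^n$ with $y^n\to y^*$. Since $1/F$ is bounded and $S>0$, we have $N(y^*)>0$, so $y^*\in\tube$.

By Montel's theorem, a subsequence of $H_n(\zeta)=1/F(\zeta+i\eta^n)$ converges locally uniformly to a holomorphic function $H$. We have $N^p|H|\le S$ on $y_0\le R$, with equality at the real point $y^*$. Near $y^*$, the function $G=1/H$ is a uniform limit of translates of $F$, so $\Box G=0$.

Suppose that $y^*_0<R$. Let $L$ be a local logarithm of $G$. Then:
\begin{equation*}
\psi=\re L-p\log N
\end{equation*}
has a local minimum at $y^*$. A real Lorentz boost preserves $\tube$, $N$ and $\Box$, so we may assume that $y^*=(x,0)$ with $x>0$.

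The first derivatives of $\psi$ in $\eta$ vanish at this point, so all the $\partial_{\zeta_j}L$, $0\le j\le d$, are real. The first derivatives in $y$ then give:
\begin{equation*}
\partial_{\zeta_0}L=\frac px,\qquad \partial_{\zeta_j}L=0\quad(j\ge1)
\end{equation*}
The equation $\Box e^L=0$ therefore yields, at $y^*$:
\begin{equation*}
\Box L=-(\partial_{\zeta_0}L)^2+\sum_{j\ge1}(\partial_{\zeta_j}L)^2=-\frac{p^2}{x^2}
\end{equation*}
Now $\partial_{\eta_j}^2L=-\partial_{\zeta_j}^2L$, the function $N$ does not depend on $\eta$, and $N=y_0$ when $y'=0$. It follows that, at $y^*$:
\begin{equation*}
\partial_{y_0}^2\psi+\sum_{j\ge1}\partial_{\eta_j}^2\psi=\re\Box L+\frac p{x^2}=\frac{p-p^2}{x^2}<0
\end{equation*}
This is impossible at a local minimum.

Hence $y_0^*=R$, and:
\begin{equation*}
S=\lim_nN(y^*)^p|H_n(y^*)|\le R^{p-1}\sup_{y_0=R}\frac N{|F|}
\end{equation*}
At each fixed point with $y_0\le R$, this bounds $N^p/|F|$. Letting $p\downarrow1$ proves the lemma.
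\end{proof}

\part*{II. Limits on amplification}

By Lemma \ref{minp}, a lower bound for $|D_\beta|$ on one slice $y_0=R$ gives a lower bound at the physical frequencies. When $\tau>0$, the relaxation term provides this bound for large $R$. When $\tau=0$, we obtain it from univalence.

\section{Cells with a relaxation time}

\subsection{The sharp bound}

\begin{theorem}\label{main}
Let $d\ge1$ and $\tau>0$, and let $K$ have decay rate $\gamma\in\mathbb{R}$. Then:
\begin{equation}
|D(s,k)|\ge\tau\,(\re s+\gamma)\qquad\text{for }\re s>-\gamma,\ k\in\mathbb{R}^d \label{res}
\end{equation}
In particular, if $\gamma>0$:
\begin{equation*}
\gain\le\frac1{\tau\gamma}
\end{equation*}
For $0<\gamma\le1/\tau$, the supremum of $\gain$ over the kernels with decay rate $\gamma$ equals $1/(\tau\gamma)$.
\end{theorem}

\begin{proof}
Fix $\beta<\gamma$. On the slice $y_0=R$ we have $N\le R$ and $|D_\beta|\ge\tau R-C$, where $C$ does not depend on $R$. By (\ref{wave}) and Lemma \ref{zerofree}, Lemma \ref{minp} applies. For large $R$, it gives $N/|D_\beta|\le R/(\tau R-C)$ on $y_0\le R$. Letting $R\to\infty$, we find $|D_\beta|\ge\tau N$ on $\tube$. At $\zeta=(s+\beta,ik)$ we have $N=\re s+\beta$, and (\ref{res}) follows as $\beta\uparrow\gamma$.

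For the last claim, let $K$ be a positive measure on the sphere $|Y|=a$, with mass $g=(1-\tau\gamma)e^{-a\gamma}$. If $\re s>-\gamma$, then $|\tau s+1|>1-\tau\gamma\ge ge^{-a\re s}$, so $K$ has decay rate $\gamma$. Its gain is at least $1/D(0,0)=1/(1-g)$, which tends to $1/(\tau\gamma)$ as $a\to0$.
\end{proof}

\subsection{Robustness of the leading modes}

In general delay equations, the rightmost characteristic root can be multiple, and it then moves faster than linearly under a perturbation. Inequality (\ref{res}) excludes this for (\ref{field}).

\begin{corollary}
Let $\tau>0$ and let $K$ have decay rate $\gamma$.
\begin{enumerate}
\item If $\beta<\gamma$ and a kernel $K'$ satisfies $\int e^{\beta|Y|}|K'-K|(dY)\le\tau(\gamma-\beta)$, then $K'$ has decay rate $\beta$.
\item Suppose that the integral in (\ref{mom}) is finite for some $\beta>\gamma$. If $D(s_0,k)=0$ with $\re s_0=-\gamma$ and $k$ real, then $|\partial_sD(s_0,k)|\ge\tau$. In particular, $s_0$ is a simple root.
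\end{enumerate}
\end{corollary}

\begin{proof}
For $\re s>-\beta$, the characteristic functions of $K$ and $K'$ differ by at most $\tau(\gamma-\beta)$, which is less than $|D(s,k)|$ by (\ref{res}). This proves the first claim. For the second, divide $|D(s_0+x,k)|\ge\tau x$ by $x$ and let $x\downarrow0$.
\end{proof}

\section{Isotropic fields in three dimensions}

In this section $d=3$, the kernel is invariant under rotations, and $\int_{|Y|<1}|Y|^{-1}|K|(dY)<\infty$. We write $m$ for the image of $K$ under $Y\mapsto|Y|$.

\subsection{Stability and univalence}

Define:
\begin{equation*}
\Phi(s)=\frac\tau2s^2+s+\int_0^\infty\frac{e^{-sr}}r\,m(dr)
\end{equation*}
For any holomorphic function we use the notation $\Phi[z,w]=(\Phi(z)-\Phi(w))/(z-w)$, with $\Phi[z,z]=\Phi'(z)$. The mean of $e^{-\zeta'\cdot Y}$ over the sphere of radius $r$ is $\sinh(\kappa r)/(\kappa r)$, where $\kappa^2=\zeta_1^2+\zeta_2^2+\zeta_3^2$. Consequently:
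\begin{equation}
D_\beta(\zeta)=\Phi[\zeta_0-\beta+\kappa,\ \zeta_0-\beta-\kappa],\qquad D(s,k)=\Phi[s+i|k|,\ s-i|k|] \label{dd}
\end{equation}

\begin{theorem}\label{univ}
Let $\tau\ge0$, and let $K$ be an isotropic kernel as above which satisfies (\ref{mom}). Then $K$ has decay rate $\gamma$ if and only if $\Phi$ is univalent on the half-plane $\re s>-\gamma$.
\end{theorem}

\begin{proof}
If $\Phi$ is univalent, its divided differences do not vanish, and (\ref{dd}) gives (\ref{nomode}). Conversely, let $\re z,\re w>-\gamma$, and choose $\beta<\gamma$ with $\re z,\re w>-\beta$. The point $\zeta=(\beta+\frac{z+w}2,\frac{z-w}2,0,0)$ lies in $\tube$. By Lemma \ref{zerofree}, $\Phi[z,w]=D_\beta(\zeta)\ne0$.
\end{proof}

\subsection{A bound independent of the strength of the kernel}

When $\tau=0$, the only time scale comes from the connections. We call $\ell>0$ a \emph{coupling length} if:
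\begin{equation}
\ell\int_{|Y|<\ell}\frac{|K|(dY)}{|Y|}\le\frac14 \label{ell}
\end{equation}
Every kernel of this section has one. If no connection is shorter than $a$, then $\ell=a$ is a coupling length. Condition (\ref{ell}) places no restriction on the connections of length at least $\ell$.

\begin{theorem}\label{iso}
Let $\tau=0$, and let $K$ be an isotropic kernel in $\mathbb{R}^3$ with decay rate $\gamma>0$ and coupling length $\ell$. Then:
\begin{equation*}
\gain\le69\max\left(2,\frac1{\gamma\ell}\right)
\end{equation*}
For all $\gamma,\ell>0$, some such kernel has $\gain\ge\max\left(1,2/(\gamma\ell)\right)$.
\end{theorem}

Appendix 2 proves the upper bound. The example is the extremal kernel of the next theorem with $a=\ell$, since $\coth x\ge\max(1,1/x)$.

\subsection{Exact optimum for equally spaced spheres}

\begin{theorem}\label{shell}
Let $\tau=0$, and let $K$ be an isotropic kernel in $\mathbb{R}^3$ with $m=\sum_{n\ge1}m_n\delta_{na}$ and decay rate $\gamma>0$. Then:
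\begin{equation*}
\gain\le\coth\frac{\gamma a}2
\end{equation*}
The weights $m_n=2(-1)^{n-1}e^{-n\gamma a}$ have decay rate $\gamma$ and give equality.
\end{theorem}

The proof is given in Appendix 3. The extremal kernel alternates excitation and inhibition. Its total absolute weight is $2/(e^{\gamma a}-1)$, so for small $\gamma a$ it lies far outside the range $\Vert K\Vert_1<1$.

For comparison, suppose that all $m_n\ge0$. Then $D(s,0)$ is positive for real $s>-\gamma$, so $\sum m_ne^{n\gamma a}\le1$. This gives $\sum m_n\le e^{-\gamma a}$ and $\gain\le(1-e^{-\gamma a})^{-1}$, with equality for a single sphere of radius $a$ and weight $e^{-\gamma a}$. In this class, inhibition therefore raises the best gain by exactly the factor $1+e^{-\gamma a}$, which is less than $2$.

\part*{III. Applications and limits}

We return to the questions raised by (\cite{GL2}), and then examine the hypotheses.

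\section{Consequences for interferences and bound states}

In this section, $K$ has a positive decay rate.

\subsection{Height of the interference maxima}

Consider sources at points $Z_j$ with complex amplitudes $a_j$, frequency $\varpi$, and a common Gaussian profile $\phi$ with $\phi(0)=1$:
\begin{equation*}
f(\theta,Z)=e^{i\varpi\theta}\sum_ja_j\phi(Z-Z_j)
\end{equation*}
The periodic response has spatial Fourier transform $\hat f/D(i\varpi,k)$. Since $\hat\phi\ge0$, Fourier inversion gives:
\begin{equation*}
|u(\theta,Z)|\le\gain\sum_j|a_j|
\end{equation*}
This holds for all positions, phases and frequencies.

Suppose that some interference maximum reaches $M\sum|a_j|$, so that $\gain\ge M$. Under the hypotheses of Theorem \ref{main}, every positive decay rate satisfies $1/\gamma\ge\tau M$. Under those of Theorem \ref{iso}, it satisfies $1/\gamma\ge\ell M/69$ as soon as $M>138$. In these settings, the high maxima used in (\cite{GL2}, Section 7) and the fast extinction used in (\cite{GL2}, Section 9.3) cannot both be improved without limit by a choice of kernel, for fixed sources and fixed $\tau$ or $\ell$.

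\subsection{The exponential connectivity}

The explicit example of (\cite{GL2}, Appendix 1.2.1) has $\tau=0$, $d=3$ and, in our notation:
\begin{equation*}
K(dY)=\frac{g\mu^2}{4\pi}\frac{e^{-\mu|Y|}}{|Y|}dY,\qquad\Phi(s)=s+\frac{g\mu^2}{s+\mu}
\end{equation*}
Take $0<g<1$. Since $\Phi[z,w]=1-g\mu^2/((z+\mu)(w+\mu))$, the largest decay rate is $\gamma=\mu(1-\sqrt g)$. The kernel is positive with mass $g$, so $\gain=1/(1-g)$. Moreover $\ell=1/(2\mu)$ is a coupling length. Thus $\gamma\ell<1/2$ and:
\begin{equation*}
\gain\,\gamma\ell=\frac1{2(1+\sqrt g)}\ge\frac14
\end{equation*}
By Theorem \ref{iso}, this kernel is already optimal, up to an absolute factor, among all isotropic kernels with the same $\gamma$ and $\ell$.

\subsection{Self-sustained groups}

A bound state modifies the connectivity locally. Add to (\ref{field}) a kernel $V(Z,Z')$, not necessarily translation-invariant, with arbitrary nonnegative delays. Let $\Vert V\Vert$ be the norm on $L^2(\mathbb{R}^d)$ of the operator with kernel $|V|$.

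Suppose that the modified equation, without source, has a solution $e^{s\theta}\varphi(Z)$ with $\re s\ge0$ and $0\ne\varphi\in L^2$. The delay factors have modulus at most $1$, so:
\begin{equation*}
\gain^{-1}\Vert\varphi\Vert_2\le\Vert D(s,-i\nabla)\varphi\Vert_2\le\Vert V\Vert\,\Vert\varphi\Vert_2
\end{equation*}
Such a self-sustained activity therefore requires $\Vert V\Vert\ge\tau\gamma$ under the hypotheses of Theorem \ref{main}, and $\Vert V\Vert\ge\min(\gamma\ell,1/2)/69$ under those of Theorem \ref{iso}.

\section{Necessity of the hypotheses}

The following examples are feedforward chains in the spirit of (\cite{Go}). Let $\sigma$ be a probability measure on the sphere $|Y|=a$, let $L>0$, and consider:
\begin{equation*}
D(s,k)=(1+\tau s)\exp\left(-\frac{Le^{-as}\hat\sigma(k)}{1+\tau s}\right)=1+\tau s+\sum_{n\ge1}\frac{(-L)^n}{n!}\frac{e^{-nas}\hat\sigma(k)^n}{(1+\tau s)^{n-1}}
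\end{equation*}
This function has no zero with $\tau\re s>-1$, while $1/D(0,0)=e^L$ is arbitrarily large. The $n$-th term describes connections of length at most $na$ and delay at least $na$, since each factor $(1+\tau s)^{-1}$ adds an exponentially distributed delay.

If $\sigma$ is uniform, the field is isotropic and causal, and all its delays are at least $a$. So Theorems \ref{main} and \ref{iso} both fail, by an unbounded factor, when delays may exceed distances.

If $\tau=0$ and $\sigma$ is a point mass, the delays equal the distances. The field has the form (\ref{field}), has no connection shorter than $a$, and has every decay rate. So isotropy cannot be dropped from Theorem \ref{iso}, although Theorem \ref{main} does not need it.

\section{Conclusion}

For a linear homogeneous field with one population and delays equal to distances, a large gain forces a small decay rate. We proved this with the optimal constant for all kernels when $\tau>0$, and with the optimal order for isotropic three-dimensional kernels when $\tau=0$. The results do not cover several interacting populations, additional synaptic delays, or nonlinear responses. Two questions remain open for $\tau=0$: the best constant in Theorem \ref{iso}, and whether a bound of the same form holds for isotropic kernels in the plane.

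\section*{Appendix 1 Proof of Lemma \ref{zerofree}}

\subsection*{1.1 Real wave vectors}

Since $K(\{0\})=0$, dominated convergence gives a number $M>\max(\beta,0)$ such that:
\begin{equation}
\re D_\beta(\zeta)\ge\frac12\qquad\text{for }y_0-|y'|>M \label{far}
\end{equation}
We claim that $\delta=\inf\{|D_\beta(\zeta)|:y_0\ge0,\ y'=0\}$ is positive.

Otherwise $D_\beta(x_n+i\eta_0^n,i\eta'^n)\to0$ along a sequence with $x_n\ge0$. By (\ref{far}), we may assume that $x_n\to x^*\ge0$. The sequence $\tau\eta_0^n$ is bounded, because the integral in (\ref{Db}) is bounded. The functions:
\begin{equation*}
h_n(z)=D_\beta(z+i\eta_0^n,i\eta'^n)
\end{equation*}
are therefore locally uniformly bounded on $\re z>\beta-\gamma$, and they have no zeros there by (\ref{nomode}). A subsequence converges to a function that vanishes at $x^*$ but, by (\ref{far}), is not identically zero. This contradicts Hurwitz's theorem.

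\subsection*{1.2 Complex wave vectors}

We use Bochner's tube theorem (\cite{Ho}, Theorem 2.5.10): if $B\subset\mathbb{R}^n$ is open and connected, every function holomorphic on $B+i\mathbb{R}^n$ extends holomorphically to the tube over the convex hull of $B$.

The first derivatives of $D_\beta$ are bounded on $\tube$. Hence there is $\varepsilon>0$ such that $|D_\beta|\ge\delta/2$ when $|y'|<\min(y_0,\varepsilon)$. Let:
\begin{equation*}
B=\{y:|y'|<\min(y_0,\varepsilon)\}\cup\{y:y_0-|y'|>M\}
\end{equation*}
This is a union of two intersecting open convex sets, so it is connected. Its convex hull is the whole cone $y_0>|y'|$. Indeed, given $y$ in the cone, take $b=(b_0,0)\in B$ with $0<b_0<y_0-|y'|$. Then $b+t(y-b)\in B$ for large $t$.

On the tube over $B$ we have $|D_\beta|\ge\delta'=\min(\delta,1)/2$. For $|\lambda|<\delta'$, the function $1/(D_\beta-\lambda)$ therefore extends holomorphically to $\tube$. Its product with $D_\beta-\lambda$ remains equal to $1$, so $D_\beta\ne\lambda$ on $\tube$. Hence $|D_\beta|\ge\delta'$ on $\tube$. \qed

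\section*{Appendix 2 Proof of the upper bound in Theorem \ref{iso}}

Rescale lengths and times so that $\ell=1$. Fix $0<\beta<\min(\gamma,1/2)$. It suffices to prove that $\gain\le69/\beta$. By Theorem \ref{univ}, the function:
\begin{equation*}
F(z)=\Phi(z-\beta)+\beta=z+\int_0^\infty\frac{e^{-zr}}r\,e^{\beta r}m(dr)
\end{equation*}
is univalent on $\re z>0$. We write $x=\re z$.

\subsection*{2.1 Univalence controls the long connections}

We first show that:
\begin{equation}
|F(z)-z|\le3\qquad\text{for }x\ge3 \label{near}
\end{equation}
Define $F_1$ like $F$, with the integral restricted to $r<1$. By (\ref{ell}) and $e^\beta<2$, the quantities $|F_1-z|$, $|F_1'-1|$ and $|F_1''|$ are at most $1/2$ for $x>0$.

Bieberbach's inequality states that $|c_2|\le2|c_1|$ for a univalent function $\sum c_n\xi^n$ on the unit disc (\cite{Du}, Chapter 2). Applied to $\xi\mapsto F\left(i\im z+x\frac{1+\xi}{1-\xi}\right)$, it gives $|1+xF''(z)/F'(z)|\le2$. Hence the holomorphic function:
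\begin{equation*}
Q=\frac{F''}{F'}-\frac{F_1''}{F_1'}
\end{equation*}
satisfies $|Q|\le3/x+1\le4$ for $x\ge1$.

As $x\to\infty$, the function $F-F_1$ and its first two derivatives are $O(e^{-x})$, uniformly in $\im z$, with a constant that depends on $K$. Thus $e^zQ(z)$ is bounded on $x\ge1$. By the Phragm\'en--Lindel\"of principle, it is bounded by its supremum on $x=1$. This removes the dependence on $K$:
\begin{equation*}
|Q(z)|\le4e^{1-x}\qquad\text{for }x\ge1
\end{equation*}
Integrating horizontally from $+\infty$, we obtain $F'/F_1'=e^v$ with $|v|\le4e^{1-x}$. For $x\ge3$ we have $|v|<1$, so $|F'-F_1'|\le\frac32\cdot2|v|\le12e^{1-x}$. A second integration gives $|F-F_1|\le12e^{-2}<2$, and (\ref{near}) follows.

\subsection*{2.2 Estimate on one slice}

The function $G(z)=F(3z)/3$ is univalent on $x>0$ and satisfies $|G(z)-z|\le1$ for $x\ge1$. We record two consequences.

First, Cauchy's estimate gives $|G'-1|\le1/2$ for $x\ge3$. Hence:
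\begin{equation}
|G[z,w]|\ge\frac12\qquad\text{for }\re z,\re w\ge3 \label{half}
\end{equation}
Second, let $b\ge1$. By Rouch\'e's theorem, $G$ takes every value of real part greater than $b+1$ at some point of real part greater than $b$. Since $G$ is univalent:
\begin{equation}
\re G(z)\le b+1\qquad\text{for }0<\re z\le b \label{left}
\end{equation}

We claim that, for $z$ and $w$ in the right half-plane:
\begin{equation}
\sqrt{\re z\,\re w}\le23\,|G[z,w]|\qquad\text{if }\re z+\re w=12 \label{slice}
\end{equation}
If both real parts are at least $3$, this follows from (\ref{half}). By symmetry, it remains to treat $x=\re z<3$ and $\re w>9$.

Put $h=7-\re G(z)$ and $\rho=|G(z)-G(w)|$. By (\ref{left}), $h\ge3$. Since $\re G(w)>8$, we have $\rho\ge h+1\ge4$. Let $z_0=3+i\im z$ and $h_0=7-\re G(z_0)\le5$. By (\ref{left}) with $b=6$, the open map $G$ sends the disc $|\,\cdot-z_0|<3$ into the half-plane of real part less than $7$. With $t=|z-z_0|/3=1-x/3$, the Schwarz--Pick lemma gives:
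\begin{equation*}
\frac{|G(z)-G(z_0)|^2}{4hh_0}\le\frac{t^2}{1-t^2}\le\frac1{2(1-t)}=\frac3{2x}
\end{equation*}
Thus $|G(z)-G(z_0)|\le\sqrt{30\rho/x}$. Along the chain $z,\ z_0,\ G(z_0),\ G(z),\ G(w),\ w$, the triangle inequality yields:
\begin{equation*}
|z-w|\le3+1+\sqrt{30\rho/x}+\rho+1
\end{equation*}
We divide by $\rho\ge4$ and use $\sqrt{\re z\,\re w}\le\sqrt{12x}\le6$:
\begin{equation*}
\frac{\sqrt{\re z\,\re w}}{|G[z,w]|}\le\sqrt{12x}\left(\frac94+\sqrt{\frac{15}{2x}}\right)\le\frac{27}2+\sqrt{90}<23
\end{equation*}
This proves (\ref{slice}).

\subsection*{2.3 Return to the physical frequencies}

Let $\zeta\in\tube$ and let $\kappa$ be as in (\ref{dd}). Since $|\kappa^2|\le|y'|^2+|\eta'|^2$ and $\re\kappa^2=|y'|^2-|\eta'|^2$:
\begin{equation*}
(\re\kappa)^2=\frac{|\kappa^2|+\re\kappa^2}2\le|y'|^2
\end{equation*}
The points $z=(\zeta_0+\kappa)/3$ and $w=(\zeta_0-\kappa)/3$ thus lie in the right half-plane, and $N\le3\sqrt{\re z\,\re w}$. By (\ref{dd}), $D_\beta(\zeta)=G[z,w]$.

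On the slice $y_0=18$, inequality (\ref{slice}) gives $N\le69|D_\beta|$. By Lemmas \ref{zerofree} and \ref{minp}, the same holds for $y_0\le18$. For real $k$, it follows that $|D(s,k)|\ge\beta/69$ when $0\le\re s\le18-\beta$. For larger $\re s$, (\ref{half}) gives $|D(s,k)|\ge1/2$. Hence $\gain\le69/\beta$. \qed

\section*{Appendix 3 Proof of Theorem \ref{shell}}

Rescale so that $a=1$, and put $t=\tanh(\gamma/2)$. The function $\Phi(s)=s+\sum m_ne^{-ns}/n$ is univalent on $\re s>-\gamma$ and satisfies $\Phi(s+2\pi i)=\Phi(s)+2\pi i$. By (\ref{dd}), it suffices to prove:
\begin{equation}
|\Phi(z)-\Phi(w)|\ge t\,|z-w|\qquad\text{for }\re z=\re w=x\ge0 \label{chord}
\end{equation}
The case $k=0$ then follows by letting $w\to z$.

\subsection*{3.1 Points at most one period apart}

For $|\xi|>1$, define the odd function:
\begin{equation*}
g(\xi)=\xi\exp\left(\frac12\sum_{n\ge1}\frac{m_ne^{n\gamma}}n\xi^{-2n}\right),\qquad\text{so that}\qquad g\left(e^{(s+\gamma)/2}\right)=e^{(\Phi(s)+\gamma)/2}
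\end{equation*}
It is univalent, because $\Phi(s_1)-\Phi(s_2)\in4\pi i\mathbb{Z}$ implies $s_1-s_2\in4\pi i\mathbb{Z}$.

Goluzin's inequality (\cite{Du}, Chapter 4) states that, for a univalent function $g(\xi)=\xi+O(1)$ on $|\xi|>1$, points $\xi_j$ in this domain and complex weights $\lambda_j$:
\begin{equation*}
\left|\sum_{j,l}\lambda_j\lambda_l\log g[\xi_j,\xi_l]\right|\le\sum_{j,l}\lambda_j\bar\lambda_l\log\frac1{1-(\xi_j\bar\xi_l)^{-1}}
\end{equation*}
The logarithms are the branches that vanish at infinity. Write this as $|B(\lambda,\lambda)|\le E(\lambda)$, with $B$ symmetric and bilinear. Applying it to $\lambda\pm\nu$ gives $|B(\lambda,\nu)|\le(E(\lambda)+E(\nu))/2$.

Suppose that $0<|z-w|<2\pi$, and let $\xi=e^{(z+\gamma)/2}$ and $\chi=e^{(w+\gamma)/2}$. Take the points $(\xi,-\xi,\chi,-\chi)$ with $\lambda=(1,-1,0,0)$ and $\nu=(0,0,1,-1)$. With $\Delta=\Phi(z)-\Phi(w)$, we find:
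\begin{equation*}
E(\lambda)=E(\nu)=2\log\coth\frac{x+\gamma}2\le-2\log t,\qquad\re B(\lambda,\nu)=2\log\left|\frac{\tanh(\Delta/4)}{\tanh((z-w)/4)}\right|
\end{equation*}
Since $z-w$ is imaginary and the tangent is convex on $[0,\pi/2)$:
\begin{equation*}
\left|\tanh\frac\Delta4\right|\ge t\tan\frac{|z-w|}4\ge\tan\frac{t|z-w|}4
\end{equation*}
If $|\Delta|\ge2\pi$, then (\ref{chord}) is immediate. Otherwise $|\tanh(\Delta/4)|\le\tan(|\Delta|/4)$, because the Taylor coefficients of the tangent are nonnegative, and (\ref{chord}) follows again. By continuity, (\ref{chord}) holds for $|z-w|\le2\pi$.

\subsection*{3.2 Arbitrary points}

The curve $\Gamma=\Phi(x+i\mathbb{R})$ is simple and analytic, lies in a vertical strip, and is invariant under translation by $2\pi i$. Together with $\infty$, it bounds two Jordan domains on the sphere. The translation preserves the one that contains a left half-plane, and therefore both.

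If $\Gamma$ is a straight line, $\Phi$ runs along it monotonically, and (\ref{chord}) follows from 3.1 by addition. Otherwise, by analyticity, the segment from $\Phi(z)$ to $\Phi(w)$ meets $\Gamma$ at finitely many points. List them in order as $\Phi(z_0),\dots,\Phi(z_J)$, with $z_0=z$, $z_J=w$ and $\re z_j=x$.

The open segment $I$ between $\Phi(z_j)$ and $\Phi(z_{j+1})$ is a crosscut of one of the two domains, and $I+2\pi i$ is a crosscut of the same domain. These two segments are disjoint. This is clear if $I$ is not vertical. If $I$ is vertical, its length is at most $2\pi$, since otherwise it would contain a translate of its lower endpoint, which lies on $\Gamma$.

If $|z_j-z_{j+1}|>2\pi$, the endpoints of $I$ and those of $I+2\pi i$ would alternate along $\Gamma$. This is impossible for disjoint crosscuts of a Jordan domain. So 3.1 applies to each consecutive pair, and:
\begin{equation*}
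t|z-w|\le\sum_jt|z_j-z_{j+1}|\le\sum_j|\Phi(z_j)-\Phi(z_{j+1})|=|\Phi(z)-\Phi(w)|
\end{equation*}

\subsection*{3.3 The extremal kernel}

For $m_n=2(-1)^{n-1}e^{-n\gamma}$, condition (\ref{mom}) holds and:
\begin{equation*}
\Phi'(s)=1-\sum_{n\ge1}m_ne^{-ns}=\tanh\frac{s+\gamma}2
\end{equation*}
This has positive real part for $\re s>-\gamma$. By (\ref{dd}), $D(s,k)$ is a mean of $\Phi'$ over a vertical segment, so it does not vanish. The kernel thus has decay rate $\gamma$, and $1/D(0,0)=\coth(\gamma/2)$. \qed

\end{document}
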